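# EXACT THRESHOLDS FOR THE RADIUS HYPOTHESIS IN THE GENERALIZED PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary conditions of Loewen and Rockafellar, for epi-continuous Lagrangians convex in the velocity, rest on a subgradient bound of integrable rank $\kappa(t)$ holding within a radius $\delta(t)$, with $\kappa/\delta$ essentially bounded. We determine how far the last requirement can be weakened when the epigraph of $L(t,x,\cdot)$ comes within $\gamma(t)|x-\bar x(t)|^\alpha$ of the optimal velocity and cost. If the endpoint cost is Lipschitz plus amenable, or the state is scalar, the exact condition is a weak-type integral estimate. For $\alpha=0$ and bounded $\gamma$, integrability of $\kappa/\delta$ suffices. For general lower semicontinuous endpoint costs, in dimension at least two and with $\alpha>0$, the exact condition is essential boundedness of $\min\{\kappa,\gamma\}/\delta$.

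**Key words.** Problem of Bolza, Euler-Lagrange condition, Hamiltonian condition, Aubin continuity, tempered growth, counterexample

**AMS subject classifications.** 49K05, 49K21, 49J52

## 1. Introduction.

The generalized problem of Bolza is to

$$(\mathcal P)\qquad \text{minimize}\quad \Lambda[x]:=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over absolutely continuous arcs $x:[a,b]\to\mathbb R^n$. Constraints on endpoints and velocities are expressed by letting $l$ and $L$ take the value $\infty$.

For $L$ convex in the velocity and epi-continuous in the state, Loewen and Rockafellar [13] associate with a minimizer $\bar x$ an arc $p$ such that

$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},\tag{1.1}$$

$$(p(a),-p(b))\in\partial l(\bar x(a),\bar x(b)),\tag{1.2}$$

or else a nonzero arc obeying these relations with singular subgradients $\partial^\infty$ in place of limiting subgradients $\partial$. By a theorem of Rockafellar [15], (1.1) is equivalent to

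$$\dot p(t)\in\operatorname{co}\{w:(-w,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\}\quad\text{a.e.},\tag{1.3}$$

where $H(t,x,\cdot)$ is the convex conjugate of $L(t,x,\cdot)$.

The central hypothesis of [13] has two parts. The first bounds the subgradients $(w,p)$ of $L$ by $|w|\le\kappa(t)(1+|p|)$ within a radius $\delta(t)$ of the optimal velocity and cost. The second asks that $\kappa/\delta$ be essentially bounded. The first part controls $L$ on a tube about $\bar x$ of radius comparable to $\delta/\kappa$, and the second keeps this tube from pinching. Our question is how much pinching the necessary conditions can tolerate.

Later work removed convexity and relaxed the Lipschitz requirements; see Vinter and Zheng [18], Clarke [5], Ioffe [8, 9], and the survey [10]. The closest result is Clarke's. He replaces the bound on the ratio by a *tempered growth* condition, under which admissible velocities must exist well inside the radius $\delta(t)$ throughout a tube of fixed width. Bettiol, Boccia and Vinter [2] examine these hypotheses through examples. Thus the need for some such condition is familiar. We find the exact condition, and show that it depends on the endpoint cost.

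Suppose first that $l$ is the sum of a Lipschitz function and an amenable one. This covers fixed endpoints, convex targets and qualified $C^1$ constraints. Then no tube of Lipschitz behaviour with fixed width is needed. It is enough to bound subgradients *along the optimal arc* and to impose a uniform integrability condition. For bounded differential inclusions, for instance, the requirement on the ratio becomes

$$\liminf_{\tau\to\infty}\ \tau\operatorname{meas}\{t:\kappa(t)/\delta(t)>\tau\}=0,$$

so that $L^\infty$ may be replaced by $L^1$. The same holds for every lower semicontinuous $l$ when $n=1$.

For general $l$ and $n\ge2$ this improvement is impossible. Whenever $\kappa/\delta\notin L^\infty$, however small the sets on which it is large, the conditions can fail. They can fail even when admissible velocities and costs exist within $\kappa(t)|x-\bar x(t)|^\alpha$ of the optimal ones, with $\alpha$ as large as desired. The Lagrangians in these examples satisfy the hypotheses of our positive theorem when $\alpha\ge1$. That theorem is therefore not a special case of any result that gives these conditions for arbitrary closed endpoint constraints.

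Several ideas are borrowed. Fixed point arguments for merely continuous data appear in Halkin [7] and Sussmann [17]. That such arguments can conflict with nonsmooth transversality was discovered by Bressan [3], whose example is the model for our endpoint set in Section 6. The oscillations used there are corrugations in the manner of Kuiper [11]. The use of Ekeland's principle on a space of continuous maps comes from a proof of the mountain pass theorem [1].

Section 2 states the results. Sections 3 and 4 prove the positive theorem, and Sections 5 and 6 establish the two thresholds. Section 7 treats bounded differential inclusions and corrects a point in the wording of the hypothesis in [13]. Convexity and epi-continuity are assumed throughout, and state constraints are not considered.

## 2. The Main Results.

Fix an arc $\bar x$ for which $l(\bar x(a),\bar x(b))$ is finite and $\bar L(t):=L(t,\bar x(t),\dot{\bar x}(t))$ is integrable. Given $\varepsilon>0$, put $\Omega_t=\{x:|x-\bar x(t)|<\varepsilon\}$. We call $\bar x$ a *minimizer* if $\Lambda[x]\ge\Lambda[\bar x]$ whenever $x(t)\in\Omega_t$ for all $t$, with the convention $\infty-\infty=\infty$. Define

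$$E(t,x)=\operatorname{epi}L(t,x,\cdot),\qquad \bar z(t)=(\dot{\bar x}(t),\bar L(t)),\qquad \rho(t,r)=\sup_{|x-\bar x(t)|\le r}\operatorname{dist}(\bar z(t),E(t,x)).$$

We call $\bar x$ an *extremal* if one of the following holds.

**[Normal Conditions]:** Some arc $p$ satisfies (1.1) and (1.2).

**[Degenerate Conditions]:** Some nonzero arc $p$ satisfies (1.1) and (1.2) with $\partial^\infty$ in place of $\partial$.

The hypotheses named in the next three theorems are listed after them.

**THEOREM 2.1.** *Assume* (H1)–(H4), (A) *and* (U). *Suppose that $l$ is Lipschitz-plus-amenable, or that $n=1$. If $\bar x$ is a minimizer, then it is an extremal. In the normal conditions,* (1.1) *is equivalent to* (1.3).

Now fix $\alpha\ge0$ and measurable functions $\kappa,\delta,\gamma:[a,b]\to(0,\infty)$, with $\kappa$ integrable. Let $\mathcal C_n$ be the class of problems in $\mathbb R^n$, each with a minimizer $\bar x$, that satisfy (H1)–(H4), (S) and (B) with these data for some $\varepsilon>0$.

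**THEOREM 2.2.** *Let $n\ge1$. The minimizer is an extremal in every member of $\mathcal C_n$ with Lipschitz-plus-amenable $l$ if and only if*

$$\liminf_{r\downarrow0}\ r^{\alpha-1}\int_{\{t:\ \delta(t)<r\kappa(t)\}}\gamma(t)\,dt=0.\tag{2.1}$$

*For $n=1$ the same criterion applies to the whole class $\mathcal C_1$. When* (2.1) *fails, there is a counterexample with $l$ linear and $L$ finite.*

**THEOREM 2.3.** *Let $n\ge2$ and $\alpha>0$. The minimizer is an extremal in every member of $\mathcal C_n$ if and only if*

$$\min\{\kappa,\gamma\}/\delta\in L^\infty.\tag{2.2}$$

*When* (2.2) *fails, there is a counterexample in which $l$ is a linear function plus the indicator of a closed set.*

For bounded $\gamma$ and $\alpha<1$, condition (2.1) holds if $(\kappa/\delta)^{1-\alpha}$ is integrable. The contrast is greatest when $\gamma=\kappa$ and $\alpha\ge1$. Then (2.1) holds for every $\delta$, while (2.2) is precisely the ratio condition of [13].

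**Hypotheses.** The first four are those of [13].

**(H1)** $l$ is lower semicontinuous on $\Omega_a\times\Omega_b$, with values in $\mathbb R\cup\{\infty\}$.

**(H2)** $L$ is Lebesgue$\times$Borel measurable, with values in $\mathbb R\cup\{\infty\}$.

**(H3)** $L(t,x,\cdot)$ is convex for $x\in\Omega_t$.

**(H4)** For almost all $t$, $L(t,\cdot,\cdot)$ is lower semicontinuous on $\Omega_t\times\mathbb R^n$. Moreover, if $x_k\to x$ in $\Omega_t$ and $L(t,x,v)<\infty$, then $L(t,x_k,v_k)\to L(t,x,v)$ for some $v_k\to v$.

Let $N(t,x,z)$ be the limiting normal cone at $(x,z)$ to $\operatorname{gph}E(t,\cdot)=\operatorname{epi}L(t,\cdot,\cdot)$. Along the arc, $(w,p)\in\partial L$ means $(w,p,-1)\in N$, and $(w,p)\in\partial^\infty L$ means $(w,p,0)\in N$. For a positive integrable $\kappa$, consider the inequality

$$|w|\le\kappa(t)(|p|+\lambda)\quad\text{for all }(w,p,-\lambda)\in N(t,x,z).\tag{2.3}$$

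**(A)** For almost all $t$, (2.3) holds at the single point $(\bar x(t),\bar z(t))$.

**(U)** For some sequence $r_j\downarrow0$, the functions $\rho(\cdot,r_j)/r_j$ are uniformly integrable.

**(S)** For almost all $t$, (2.3) holds whenever $x\in\Omega_t$, $z\in E(t,x)$ and $|z-\bar z(t)|<\delta(t)$.

**(B)** For almost all $t$, $\rho(t,r)\le\gamma(t)r^\alpha$ for $0<r<\varepsilon$.

Condition (S) is the subgradient bound in the form that the proof in [13] uses; see Example 7.3.

Finally, $l$ is *Lipschitz-plus-amenable* if $l=l_1+l_0$ near $\bar\zeta=(\bar x(a),\bar x(b))$, with $l_1$ Lipschitz and $l_0=g_0\circ G$. Here $G$ is $C^1$, $g_0$ is proper, convex and lower semicontinuous, and

$$N_{\operatorname{dom}g_0}(G(\bar\zeta))\cap\ker\nabla G(\bar\zeta)^*=\{0\}.$$

**The Method of Proof.** At scale $r_j$ we discard the times at which $E$ is not Lipschitz on that scale. By (U), this changes trajectories by $o(r_j)$. We show that $\bar x$ solves the modified problem up to $o(r_j)$, which suffices for Ekeland's principle.

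The difficulty is to meet the endpoint constraints exactly when the discarded dynamics, which are only continuous, are put back. This requires a fixed point theorem, and hence a *continuous* family of corrections. Such a family exists for amenable constraints and in dimension one. Section 6 shows that in general the constraints cannot be restored.

We write $\mathbb B$ for the closed unit ball, $\Psi_S$ for the indicator of $S$, and $\bar\partial f$ and $f^\circ$ for Clarke's generalized gradient and directional derivative [4]. We use the following sum rule [6, Chap. 1]: if $f$ is lower semicontinuous and $g$ is Lipschitz on a Hilbert space, then $0\in\partial f+\bar\partial g$ at each finite local minimum of $f+g$.

## 3. Proof of Theorem 2.1.

Rockafellar's theorem [15, Theorem 1.1] makes (1.1) and (1.3) equivalent under (H3) and (H4), provided that $(w,0)\in\partial^\infty L$ implies $w=0$ along the arc. This follows from (A), so only extremality needs proof. In this section and the next, *we assume that the degenerate conditions have no solution*. When $n=1$ we take $l_1=0$ and $l_0=l$.

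By translation we arrange that $\bar x=0$, $\bar z=0$ and $l_0(0)=l_1(0)=0$. Next we take $\int_a^tk$ as the new time, where $k=(1+\kappa)/\int_a^b(1+\kappa)$. This replaces $E$, $\rho$ and $\kappa$ by $E/k$, $\rho/k$ and $\kappa/k$, and preserves the hypotheses and conclusions. We may therefore suppose that $[a,b]=[0,1]$ and that $\kappa$ is constant. Put $M=8\kappa$.

We may also suppose $r_1<\varepsilon$. By (U), (H3) and (H4), for almost all $t$ the sets $E(t,x)$ are nonempty, closed and convex, and vary continuously with $x\in r_1\mathbb B$. The projection of $z$ onto $E(t,x)$ and the distance

$$d(t,x,z)=\operatorname{dist}(z,E(t,x))$$

are thus continuous in $(x,z)$ and measurable in $t$ [16, Chaps. 4 and 14].

We need a standard truncation estimate.

**LEMMA 3.1.** *Let $E(x)$, $x\in r\mathbb B$, be closed convex sets with $\operatorname{dist}(0,E(x))\le\varrho/2$. If $\operatorname{dist}(z,E(\cdot))$ is Lipschitz of rank $K$ for each $z\in\varrho\mathbb B$, then $E(\cdot)\cap\varrho\mathbb B$ is Lipschitz of rank $4K$.*

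*Proof.* Let $z\in E(x)\cap\varrho\mathbb B$ and $\tau=K|x-x'|$. Choose $z',z_0\in E(x')$ with $|z'-z|\le\tau$ and $|z_0|\le\varrho/2$. The point $(\varrho z'+2\tau z_0)/(\varrho+2\tau)$ belongs to $E(x')\cap\varrho\mathbb B$ and lies within $4\tau$ of $z$. □

Let $T_j$ be the set of $t$ for which $d(t,\cdot,z)$ is Lipschitz of rank $2\kappa$ on $r_j\mathbb B$ for every $|z|\le\sqrt{r_j}$. These sets increase with $j$. They are measurable, since the condition can be tested on a countable dense set.

Mordukhovich's criterion [14, Theorem 5.7] identifies the Aubin modulus of a closed-graph multifunction at a point with the supremum of $|w|$ over the normals $(w,q)$ there with $|q|\le1$. By (A), the modulus of $E(t,\cdot)$ at $(0,0)$ is at most $\sqrt2\,\kappa$. Hence almost every $t$ belongs to some $T_j$, and (U) gives

$$\epsilon_j:=r_j^2+\int_{[0,1]\setminus T_j}\rho(t,r_j)\,dt=o(r_j).\tag{3.1}$$

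With $\hat x$ denoting the projection of $x$ onto $r_j\mathbb B$, define

$$F_j(t,x)=\begin{cases}E(t,\hat x)\cap\sqrt{r_j}\,\mathbb B,&t\in T_j,\\ \{0\},&t\notin T_j.\end{cases}$$

For large $j$, Lemma 3.1 shows that $F_j(t,\cdot)$ is Lipschitz of rank $M$, with nonempty compact convex values.

Let $X$ be the Hilbert space of arcs $u=(x,y)\in W^{1,2}([0,1];\mathbb R^{n+1})$ with $y(0)=0$, normed by $\|u\|^2=|x(0)|^2+\int|\dot u|^2$. Note that $\|u\|_\infty\le\sqrt2\|u\|$. Put

$$Au=(x(0),x(1)),\qquad \Theta_j(u)=\Big(\int_0^1\operatorname{dist}^2(\dot u(t),F_j(t,x(t)))\,dt\Big)^{1/2}.$$

Then $\Theta_j(0)=0$, and $\Theta_j$ is Lipschitz of rank $C_0=1+2M$.

**LEMMA 3.2.** *Fix $\mu\in\{0,1\}$. Along a sequence of indices $j\to\infty$, let $\|u_j\|\le r_j/2$, let $\lambda_j>0$ with $\lambda_j\Theta_j(u_j)$ bounded, and let $\xi_j\in\lambda_j\bar\partial(\tfrac12\Theta_j^2)(u_j)$. Suppose that $\beta_j\to\beta$ in $\mathbb R^{2n}$ and that the functionals*

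$$u\mapsto\xi_j(u)+\langle\beta_j,Au\rangle+\mu y(1)\tag{3.2}$$

*tend to zero in norm. Then some arc $p$ satisfies $(p(0),-p(1))=\beta$ and*

$$\dot p(t)\in\operatorname{co}W(t)\ \text{ a.e.},\qquad W(t):=\{w:(w,p(t),-\mu)\in N(t,0,0)\}.$$

*Along a subsequence, $\lambda_j\Theta_j(u_j)\to\|(p,-\mu)\|_{L^2}$.*

*Proof.* Fix $t$ and $j$. Let $\phi(x,z)=\frac12\operatorname{dist}^2(z,F_j(t,x))$, and let $\pi$ be the projection of $z$ onto $F_j(t,x)$. Where $\phi$ is differentiable, its gradient has the form $(w,z-\pi)$. This vector is normal to $\operatorname{gph}F_j(t,\cdot)$ at $(x,\pi)$, because $\phi(x',z)\le\frac12|z-\pi'|^2$ for every $(x',\pi')$ in that graph. Since $\pi$ is continuous in $(x,z)$, the gradient formula for $\bar\partial$ gives

$$\bar\partial\phi(x,z)\subset\operatorname{co}\{w:(w,z-\pi)\in N_{\operatorname{gph}F_j(t,\cdot)}(x,\pi)\}\times\{z-\pi\}.$$

Every $w$ here satisfies $|w|\le M|z-\pi|$, so $\bar\partial\phi$ has linear growth.

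Under this growth condition, generalized gradients of the integral on $L^2$ are selections of the pointwise generalized gradients [4, Theorem 2.7.5]. Thus

$$\xi_j(u)=\int_0^1\big(\langle w_j,x\rangle+\langle q_j,\dot u\rangle\big)\,dt,\qquad q_j=\lambda_j(\dot u_j-\pi_j).$$

Here $\pi_j(t)$ is the projection of $\dot u_j(t)$ onto $F_j(t,x_j(t))$, and $w_j(t)$ lies in the convex hull of

$$W_j(t)=\{w:(w,q_j(t))\in N_{\operatorname{gph}F_j(t,\cdot)}(x_j(t),\pi_j(t))\}\subset M|q_j(t)|\,\mathbb B.$$

Since $\|q_j\|_{L^2}=\lambda_j\Theta_j(u_j)$, the sequence $w_j$ is bounded in $L^2$.

Write $\beta_j=(\beta_j^0,\beta_j^1)$ and put $p_j(t)=-\beta_j^1-\int_t^1w_j$. Integration by parts turns (3.2) into

$$\langle\beta_j^0-p_j(0),x(0)\rangle+\int_0^1\langle q_j-(p_j,-\mu),\dot u\rangle\,dt.$$

Along a subsequence, therefore, $p_j\to p$ uniformly, $w_j\to\dot p$ weakly, and $q_j\to(p,-\mu)$ in $L^2$ and almost everywhere. Also $(p(0),-p(1))=\beta$.

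Since $|\pi_j|\le|\dot u_j|+Mr_j$, we may also assume that $\pi_j/\sqrt{r_j}\to0$ almost everywhere. For almost every $t$ and all large $j$, we then have $t\in T_j$, $|x_j(t)|<r_j$ and $|\pi_j(t)|<\sqrt{r_j}$. The graphs of $F_j(t,\cdot)$ and $E(t,\cdot)$ then agree near $(x_j(t),\pi_j(t))$.

The sets $W_j(t)$ are bounded uniformly in $j$, and their cluster points lie in the compact set $W(t)$. Hence $\operatorname{dist}(w_j(t),\operatorname{co}W(t))\to0$. Mazur's lemma completes the proof. □

The following estimate is proved in Section 4.

**PROPOSITION 3.3.** *There are $C>0$ and $\theta\in(0,\frac14]$ such that, for all large $j$,*

$$l(Au)+y(1)+C\Theta_j(u)\ge-C\epsilon_j\quad\text{whenever }\|u\|\le\theta r_j.$$

Granting it, consider on the ball $\|u\|\le\theta r_j$ the lower semicontinuous function

$$J_j(u)=l(Au)+y(1)+C\big(\Theta_j(u)^2+\epsilon_j^2\big)^{1/2}.$$

Its value at $0$ exceeds its infimum by at most $2C\epsilon_j$. Ekeland's principle gives $u_j$, with $\|u_j\|\le\theta r_j/2$ and $J_j(u_j)\le J_j(0)$, that minimizes

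$$J_j(u)+\frac{4C\epsilon_j}{\theta r_j}\|u-u_j\|.$$

The last coefficient tends to zero by (3.1). Put $\lambda_j=C(\Theta_j(u_j)^2+\epsilon_j^2)^{-1/2}$. The sum rule supplies $\beta_j\in\partial l(Au_j)$ and $\xi_j\in\lambda_j\bar\partial(\frac12\Theta_j^2)(u_j)$ for which (3.2), with $\mu=1$, tends to zero.

Because $\|\xi_j\|\le CC_0$ and $A$ is surjective, the $\beta_j$ are bounded. Also $l(Au_j)\to0$, by $J_j(u_j)\le J_j(0)$ and lower semicontinuity. A subsequence of $\beta_j$ therefore converges to an element of $\partial l(0)$. Lemma 3.2 now gives the normal conditions, proving Theorem 2.1.

## 4. On Restoring Feasibility.

Let $\Sigma$ be the intersection of $\operatorname{epi}l_0$ with a small closed ball about the origin. For $m=(u,\zeta,s)$ in $Y=X\times\mathbb R^{2n}\times\mathbb R$ and $e\in\mathbb R^n$, define the residual

$$R_j(m,e)=\big(\Theta_j(u)^2+|Au+(0,e)-\zeta|^2\big)^{1/2}.$$

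It is Lipschitz with a rank $C_1$ independent of $j$. When $R=R_j(m,e)>0$, let $D_j(m,e)$ be the set of functionals

$$(u',\zeta',s')\mapsto\xi(u')+\langle\beta,Au'-\zeta'\rangle,$$

where

$$\xi\in R^{-1}\bar\partial(\tfrac12\Theta_j^2)(u),\qquad \beta=R^{-1}\big(Au+(0,e)-\zeta\big).$$

By the chain rule, $D_j(m,e)$ contains the generalized gradient of $R_j(\cdot,e)$ at $m$. It also contains the $m$-components of all elements of $\bar\partial R_j(m,e)$.

**LEMMA 4.1.** *There is $c>0$ such that, for all large $j$,*

$$\operatorname{dist}\big(0,\ D_j(m,e)+\{0\}\times N_\Sigma(0)\big)\ge4c$$

*whenever $\|u\|\le r_j/2$ and $R_j(m,e)>0$.*

*Proof.* Otherwise the distance tends to zero along some sequence with $j\to\infty$. We may assume that the corresponding $\beta_j$ converge to some $\beta$. The $(\zeta,s)$-components show that $(\beta,0)\in N_\Sigma(0)$, so $\beta\in\partial^\infty l_0(0)=\partial^\infty l(0)$.

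The $u$-components satisfy the hypotheses of Lemma 3.2 with $\mu=0$ and $\lambda_j=1/R_j$. Since $(\lambda_j\Theta_j)^2+|\beta_j|^2=1$, the resulting arc obeys

$$\|p\|_{L^2}^2+|p(0)|^2+|p(1)|^2=1.$$

It thus solves the degenerate conditions, contrary to assumption. □

The next lemma is the only place where amenability or the condition $n=1$ is used.

**LEMMA 4.2.** *There is $\sigma>0$ such that the following holds for all large $j$. Let $m_*=(u_*,Au_*,s_*)\in X\times\Sigma$ and $\vartheta>0$ satisfy*

$$\|u_*\|\le r_j/4,\qquad |s_*|\le\sigma,\qquad \Theta_j(u_*)\le\vartheta\le cr_j/12.$$

*Then there is a continuous map $e\mapsto m_e$ from $\vartheta\mathbb B\subset\mathbb R^n$ into $X\times\Sigma$ such that*

$$\|m_e-m_*\|\le3\vartheta/c,\qquad R_j(m_e,e)\le\epsilon_j.$$

*Proof.* Let $\mathcal B$ be the closed ball of radius $3\vartheta/c$ about $m_*$. For large $j$, its points satisfy $\|u\|\le r_j/2$ and $|(\zeta,s)|\le2\sigma$.

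*The amenable case.* Put

$$\Gamma(\zeta,s)=(G(\zeta),s),\qquad Q=\operatorname{epi}g_0,\qquad \Delta(\zeta,s)=\operatorname{dist}(\Gamma(\zeta,s),Q).$$

Near the origin, $\Sigma=\{\Delta=0\}$. The constraint qualification says that $\nabla\Gamma(0)^*$ annihilates no nonzero element of $N_Q(\Gamma(0))$. It also gives $N_\Sigma(0)=\nabla\Gamma(0)^*N_Q(\Gamma(0))$ [16, Theorem 6.14].

Each element of $\bar\partial\Delta(\zeta,s)$ has the form $\nabla\Gamma(\zeta,s)^*\nu$, with $\nu$ normal to $Q$ at the projection of $\Gamma(\zeta,s)$. Here $|\nu|\le1$, with equality if $\Delta>0$. By compactness there is $c_1>0$ such that, near the origin, these elements have norm at least $c_1$ wherever $\Delta>0$.

Put $K=(C_1+4c)/c_1$. Again by compactness, we can choose $\sigma$ so small that, for $|(\zeta,s)|\le2\sigma$, the preceding statements apply and $K\bar\partial\Delta(\zeta,s)\subset N_\Sigma(0)+c\mathbb B$.

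Let $P(m,e)=R_j(m,e)+K\Delta(\zeta,s)$. If $m\in\mathcal B$ and $P(m,e)>0$, then all $m$-components of $\bar\partial P(m,e)$ have norm at least $3c$. This follows from the choice of $K$ when $\Delta>0$, and from Lemma 4.1 when $\Delta=0$. These components form a weakly compact convex set, so some unit vector $h\in Y$ satisfies

$$P^\circ((m,e);(h,0))\le-3c.\tag{4.1}$$

On the complete metric space $C(\vartheta\mathbb B;\mathcal B)$ consider $I(U)=\max_eP(U(e),e)$. At the constant map $m_*$ its value is at most $2\vartheta$. Ekeland's principle gives a map $U$ with $\|U-m_*\|_\infty\le2\vartheta/c$ and

$$I(U')\ge I(U)-c\|U'-U\|_\infty\quad\text{for all }U'.\tag{4.2}$$

Suppose $I(U)>0$, and let $Z$ be the compact set of maximizing $e$. The function $P^\circ$ is upper semicontinuous, and convex in the direction. So (4.1) and a partition of unity give a continuous map $h:\vartheta\mathbb B\to Y$, with $\|h\|_\infty\le1$, such that

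$$P^\circ((U(e),e);(h(e),0))\le-2c\quad\text{for }e\in Z.$$

Take $\tau_i\downarrow0$ and points $e_i$ attaining the maximum in $I(U+\tau_ih)$. A subsequence of the $e_i$ converges to a point of $Z$. Along it,

$$\limsup_i\frac{I(U+\tau_ih)-I(U)}{\tau_i}\le\limsup_i\frac{P(U(e_i)+\tau_ih(e_i),e_i)-P(U(e_i),e_i)}{\tau_i}\le-2c.$$

This contradicts (4.2). Hence $I(U)=0$, and we take $m_e=U(e)$.

*The case $n=1$.* Choose $\sigma$ so that every $\nu\in N_\Sigma(\zeta,s)$ with $|\nu|\le C_1+c$ and $|(\zeta,s)|\le2\sigma$ lies within $c$ of $N_\Sigma(0)$.

Given $m\in X\times\Sigma$ and $e$, Ekeland's principle provides a point $m'$ within $R_j(m,e)/c$ of $m$ that minimizes $R_j(\cdot,e)+c\|\cdot-m'\|$ over $X\times\Sigma$. If $m'\in\mathcal B$, then $R_j(m',e)=0$. Otherwise the sum rule would bound the distance in Lemma 4.1 by $2c$.

Apply this first to $m_*$ and $e=0$. Then proceed outward in both directions through the nodes $e=k\vartheta/N$, $|k|\le N$, starting each time from the zero just found. The first step has length at most $\vartheta/c$, and each later step at most $\vartheta/(Nc)$. All points therefore stay within $2\vartheta/c$ of $m_*$.

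Linear interpolation gives a path of Lipschitz rank $1/c$ on which $R_j=O(1/N)$. As $N\to\infty$ along a subsequence, its finite-dimensional components $(\zeta,s)$ converge uniformly to a continuous path in $\Sigma$. For a sufficiently large $N$ in this subsequence, replace those components by their limit. The resulting path has the required properties. □

*Proof of Proposition 3.3.* Take $\theta=\min\{\frac14,c/(24C_0)\}$, and let $u_*=(x_*,y_*)$ have norm at most $\theta r_j$. We may assume that $l(Au_*)+y_*(1)<0$. This inequality and lower semicontinuity imply that $s_*:=l_0(Au_*)$ satisfies $|s_*|\le\sigma$ once $j$ is large, uniformly in $u_*$. By (3.1), Lemma 4.2 applies for large $j$ with

$$\vartheta=\Theta_j(u_*)+4\epsilon_j\exp M.$$

Write $m_e=(u_e,\zeta_e,s_e)$, $u_e=(x_e,y_e)$ and $\zeta_e=(\zeta_e^0,\zeta_e^1)$.

Let $\mathcal H$ be the set of continuous $h=(h_x,h_y):[0,1]\to\mathbb R^{n+1}$ with $|h(t)|\le3\epsilon_j\exp(Mt)$. For $(e,h)\in\vartheta\mathbb B\times\mathcal H$, put $x=x_e+h_x$. Then $\|x\|_\infty\le r_j$ for large $j$. Define $z(t)\in E(t,x(t))$ as follows:

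- for $t\in T_j$, it is the projection of $\dot u_e(t)$ onto $F_j(t,x(t))$;
- for $t\notin T_j$, it is the element of least norm in $E(t,x(t))$.

In both cases

$$|z(t)-\dot u_e(t)|\le\operatorname{dist}(\dot u_e(t),F_j(t,x_e(t)))+M|h(t)|+\rho(t,r_j)\mathbf 1_{\{t\notin T_j\}}.\tag{4.3}$$

Now set

$$\tilde e=e+x(1)-\zeta_e^1,\qquad \tilde h(t)=(\zeta_e^0-x_e(0),0)+\int_0^t(z-\dot u_e).$$

From $R_j(m_e,e)\le\epsilon_j$, (3.1) and (4.3), we obtain

$$|\tilde e|\le\epsilon_j+3\epsilon_j\exp M\le\vartheta,\qquad |\tilde h(t)|\le3\epsilon_j+3\epsilon_j(\exp(Mt)-1).$$

Thus $(e,h)\mapsto(\tilde e,\tilde h)$ maps the closed convex set $\vartheta\mathbb B\times\mathcal H$ into itself.

We have $|z|\le\sqrt{r_j}+\rho(\cdot,r_j)$, which is integrable. Continuity of projections and dominated convergence show that the map is continuous. The same bound, together with compactness of the family $\{u_e\}$, shows that its image is relatively compact. Schauder's theorem gives a fixed point.

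At this point the arc $(x,y)=u_e+h$ has velocity $z(t)\in E(t,x(t))$, with $y(0)=0$ and $(x(0),x(1))=\zeta_e$. Minimality of the zero arc yields

$$0\le l(\zeta_e)+y(1)\le l_1(\zeta_e)+s_e+y_e(1)+|h(1)|\le l(Au_*)+y_*(1)+C_2\vartheta,$$

where $C_2$ depends only on $c$ and the Lipschitz rank of $l_1$. Take $C=4C_2\exp M$. □

## 5. The Integral Threshold.

We return to the original time variable, retaining the normalization $\bar x=0$, $\bar z=0$.

**LEMMA 5.1.** *Assume* (H3), (H4) *and* (S). *For almost all $t$ and every $z$, the function $d(t,\cdot,z)$ is locally Lipschitz of rank $\sqrt2\,\kappa(t)$ on the open set $\{x\in\Omega_t:|z|+d(t,x,z)<\delta(t)\}$. Consequently,*

$$\rho(t,r)\le2\kappa(t)r\quad\text{if }r<\varepsilon\text{ and }2\kappa(t)r\le\delta(t).\tag{5.1}$$

*Proof.* For $\tau>0$, let $w$ be a proximal subgradient of $f_\tau=(d(t,\cdot,z)^2+\tau^2)^{1/2}$ at a point $x$ of this set. Let $\pi$ be the projection of $z$ onto $E(t,x)$, so that $|\pi|<\delta(t)$.

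For $(x',\pi')\in\operatorname{gph}E(t,\cdot)$ we have $f_\tau(x')\le(|z-\pi'|^2+\tau^2)^{1/2}$, with equality at $(x,\pi)$. Hence $(w,(z-\pi)/f_\tau(x))\in N(t,x,\pi)$, and (S) gives $|w|\le\sqrt2\,\kappa(t)$.

A bound on proximal subgradients is a local Lipschitz rank [6, Chap. 1]. Letting $\tau\downarrow0$ proves the first assertion. For (5.1), take $z=0$ and follow a segment issuing from $x=0$. The Lipschitz estimate prevents $d(t,x,0)$ from reaching $\delta(t)$ while $|x|\le r$. □

*Proof of Theorem 2.2.* Suppose (2.1) holds, and choose $r_j\downarrow0$ so that the lower limit is attained along $2r_j$. By (5.1) and (B),

$$\rho(\cdot,r_j)/r_j\le2\kappa+\gamma\,r_j^{\alpha-1}\mathbf 1_{\{\delta<2r_j\kappa\}}.$$

The last term tends to zero in $L^1$. Thus (U) holds after finitely many terms are discarded. Since (S) includes (A), Theorem 2.1 applies.

Suppose now that (2.1) fails. The sets $B_r=\{\delta<r\kappa\}$ decrease to the empty set as $r\downarrow0$. So there are $c_0,r_0>0$ such that

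$$r^\alpha\int_{B_r}\gamma\ge2c_0r,\qquad \int_{B_r}\delta\le r\int_{B_r}\kappa\le c_0r\qquad(0<r\le r_0).$$

Let $\eta(t)\in(0,\infty]$ be the infimum of those $r>0$ for which $\delta(t)\le\min\{\kappa(t)r,\gamma(t)r^\alpha\}$. Write $\operatorname{sat}(s)=\min\{1,s^+\}$, and define

$$V(t,x)=\delta(t)\operatorname{sat}\Big(\frac{|x|}{\eta(t)}-1\Big)+\big(\gamma(t)|x|^\alpha-\delta(t)\big)\operatorname{sat}\Big(\frac{|x|}{\eta(t)}-2\Big).$$

The function $V(t,\cdot)$ is continuous, nondecreasing in $|x|$, and zero near the origin. It satisfies $0\le V\le\gamma|x|^\alpha$, with equality on the right for $|x|\ge3\eta$. Wherever $V<\delta$ we have $|x|<2\eta$, and there $V$ is locally Lipschitz of rank $\delta/\eta\le\kappa$. Consequently

$$L(t,x,v)=V(t,x)+|v|$$

satisfies (H2)–(H4), (S) and (B).

At each $t\in B_r$, either $\eta(t)\le r$ or $\gamma(t)r^\alpha<\delta(t)$. Therefore, if $|x(t)|\ge3r$ for all $t$ and $r\le r_0$,

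$$\int_a^bV(t,x(t))\,dt\ge\int_{B_r}(\gamma r^\alpha-\delta)\ge c_0r.$$

Take $\varepsilon=6r_0$ and $l(x(a),x(b))=\mu x_1(a)$, where $\mu=\min\{\frac12,c_0/6\}$. An arc with $|x(a)|=6r$ either has length at least $3r$ or satisfies $|x(t)|\ge3r$ throughout. In both cases $\Lambda[x]\ge0$, so the zero arc is a minimizer.

Near $(0,0)$, $L(t,\cdot,\cdot)$ does not depend on $x$. Both forms of (1.1) thus make $p$ constant, and both forms of (1.2) give $p(b)=0$. Hence $p=0$. This excludes the degenerate conditions and violates the normal condition $p_1(a)=\mu$. □

## 6. Problems with General Endpoint Constraints.

We now prove Theorem 2.3.

**Sufficiency.** This half is essentially an instance of Clarke's tempered growth condition [5], and we include it for completeness. By (2.2), (5.1), (B) and $\alpha>0$, there is a fixed $r\in(0,\varepsilon)$ with $\rho(t,r)\le\delta(t)/8$ almost everywhere. Lemmas 5.1 and 3.1 show that

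$$F(t,x)=E(t,x)\cap\tfrac14\delta(t)\mathbb B$$

is Lipschitz of rank $8\kappa(t)$ on $r\mathbb B$. Among the trajectories of $(\dot x,\dot y)\in F(t,x)$ in this tube, the zero arc minimizes $k=l(x(a),x(b))+y(b)-y(a)$.

For an integrably Lipschitz inclusion with nonempty closed convex values and a lower semicontinuous endpoint cost $k$, [13, Theorem 3.1], which derives from [12], gives an arc $q$ with

$$\dot q\in\operatorname{co}\{w:(w,q)\in N_{\operatorname{gph}F(t,\cdot)}(0,0)\}\quad\text{a.e.}$$

Here $F$ is regarded as a function of $(x,y)$. Moreover, either $(q(a),-q(b))\in\partial k(0)$, or $q\ne0$ and $(q(a),-q(b))\in\partial^\infty k(0)$. The last component of $q$ is constant, equal to $-1$ or $0$ respectively. Since the graphs of $F$ and $E$ agree near the origin, the zero arc is an extremal.

When $\kappa/\delta\in L^\infty$, this argument does not use (B).

**Necessity.** Suppose (2.2) fails. It suffices to treat $n=2$, since further coordinates can be given zero velocity and no endpoint cost. We identify $\mathbb R^2$ with $\mathbb C$ and take $\bar x=0$, $\varepsilon=\frac12$. We shall build a flow whose displacement is tiny but winds rapidly, and then exclude its graph over $\{x_1>0\}$ from the endpoint set.

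For $k\ge0$, put $\varrho_k=2^{-k-3}$. Since $\min\{\kappa,\gamma\}/\delta$ is finite and essentially unbounded, there are disjoint sets $A_k$ of positive measure $|A_k|$, and constants $\delta_k>0$, such that

$$\delta_k\le\delta(t)\le\tfrac12\varrho_k^{\alpha+1}\min\{\kappa(t),\gamma(t)\}\qquad(t\in A_k).\tag{6.1}$$

*Step 1: the displacement.* Let $j_0$ be the first positive zero of the Bessel function

$$J_0(s)=\frac1{2\pi}\int_0^{2\pi}\exp(is\sin\omega)\,d\omega.$$

Choose a smooth $\theta:\mathbb R\to[0,j_0]$, supported in $(\frac12,2)$ and equal to $j_0$ on $[\frac23,\frac32]$. On $(0,1]$ put

$$\theta_k(s)=\theta(2^ks),\qquad \chi_k=\theta_k\Big/\sum_{h\ge0}\theta_h.$$

On $I_k=[2^{-k-1},2^{-k}]$ only $\theta_k$ and $\theta_{k+1}$ can be nonzero, and at each point one of them equals $j_0$. Choose $\tau_k>0$ with

$$\tau_k\le\min\{4^{-k-1},\delta_k|A_k|\},\qquad \sum_k\tau_k(1+\|\chi_k'\|_\infty)\le\tfrac14.\tag{6.2}$$

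For frequencies $N_k\ge1$, define on $(0,1]\times[-1,1]$

$$\varphi(x)=\sum_k\theta_k(x_1)\sin(N_kx_2),\qquad g(x)=\frac14\int_0^{x_2}\exp(i\varphi(x_1,s))\,ds.$$

We claim that the frequencies can be chosen so that, for every $k$,

$$|g(x)|+|\partial_1g(x)|\le\tau_k\quad\text{when }x_1\in\operatorname{supp}\chi_k.\tag{6.3}$$

For $x_1\in I_k$, the integrand is a product $P(x_1,N_ks)\,Q(x_1,N_{k+1}s)$ of smooth functions periodic in their second arguments. Their means are $\bar P=J_0(\theta_k(x_1))$ and $\bar Q=J_0(\theta_{k+1}(x_1))$. Since $\bar P\bar Q=0$ throughout $I_k$,

$$PQ=(P-\bar P)\bar Q+P(Q-\bar Q).$$

The first term has integral $O(1/N_k)$. Integration by parts shows that the second has integral $O(N_k/N_{k+1})$. The same estimates hold after the identity is differentiated in $x_1$. The constants depend on $k$ but not on the frequencies, so a sufficiently fast-growing sequence $N_k$ gives (6.3).

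In particular, $|g(x)|\le x_1^2$. Extend $g$ and each product $\chi_k(x_1)g(x)$ by zero to the rest of $[-1,1]^2$. Then extend them to $\mathbb R^2$ by composing with the projection onto that square.

*Step 2: the dynamics.* Put

$$g_t=\sum_k\frac{|A_k\cap[a,t]|}{|A_k|}\,\chi_kg,\qquad \Phi_t=\operatorname{id}+g_t.$$

By (6.2), (6.3) and $|\partial_2g|\le\frac14$, each $g_t$ is Lipschitz of rank $\frac12$. Thus $\Phi_t$ is a homeomorphism of $\mathbb R^2$ whose inverse is Lipschitz of rank $2$. Define

$$f(t,x)=|A_k|^{-1}(\chi_kg)(\Phi_t^{-1}(x))\qquad(t\in A_k),$$

and $f=0$ at all other times. Then $f$ is measurable in $t$ and continuous in $x$. For $t\in A_k$, (6.1)–(6.3) give

$$|f(t,x)|\le\delta(t),\qquad f(t,x)=0\ \text{ if }|x|<2\varrho_k.\tag{6.4}$$

The second assertion holds because $\chi_kg$ vanishes unless $x_1\ge2^{-k-1}$, and $\Phi_t$ moves a point of its support by at most $4^{-k-1}$.

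Every solution of $\dot x=f(t,x)$ satisfies

$$x(b)=x(a)+g(x(a)).\tag{6.5}$$

To see this, note that $t\mapsto g_t$ is an indefinite Bochner integral in the space of bounded continuous maps, since $\sum\tau_k<\infty$. It is therefore absolutely continuous, with derivative $f(t,\Phi_t(\cdot))$ almost everywhere. For $\xi(t)=\Phi_t^{-1}(x(t))$ we have

$$|\xi(t')-\xi(t)|\le2\big|x(t')-x(t)-(g_{t'}-g_t)(\xi(t))\big|.$$

So $\xi$ is absolutely continuous with zero derivative. As $g_a=0$ and $g_b=g$, (6.5) follows.

Let $V(t,x)=\delta(t)\operatorname{sat}(|x|/\varrho_k-1)$ for $t\in A_k$, and $V=0$ at all other times. Set

$$L(t,x,v)=V(t,x)+\Psi_{\{0\}}(v-f(t,x)).$$

Hypotheses (H2)–(H4) hold. Conditions (S) and (B) need checking only for $t\in A_k$.

If $z\in E(t,x)$ and $|z|<\delta(t)$, then $V(t,x)<\delta(t)$, so $|x|<2\varrho_k$. Near such an $x$, $f$ vanishes and $V$ has Lipschitz rank $\delta/\varrho_k\le\kappa$. This proves (S).

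For (B), the quantity $V+|f|$ vanishes when $|x|\le\varrho_k$. Elsewhere it is at most $2\delta\le\gamma\varrho_k^\alpha\le\gamma|x|^\alpha$.

*Step 3: the endpoint set.* Choose a positive $C^1$ function $\sigma$ on $(0,1]$ such that

$$\sigma(x_1)\le x_1^2,\qquad |\sigma'|\le1,\qquad \sigma(x_1)|\nabla\varphi(x)|\le\tfrac1{16}.$$

The primitive, vanishing at $0$, of a sufficiently small positive nondecreasing continuous function will do. For $y\in\mathbb C$, put $Z(x,y)=\exp(-i\varphi(x))\,(y-g(x))$. Let $S$ be the complement in $\mathbb R^4$ of the open set

$$O=\{(x,y):\ 0<x_1<1,\ |x_2|<1,\ |\operatorname{Re}Z|+|\operatorname{Im}Z|<\sigma(x_1)\}.$$

We claim that

$$|\nu|\le24\,|\nu_{x_2}|\quad\text{for every }\nu=(\nu_{x_1},\nu_{x_2},\nu_y)\in N_S(0).\tag{6.6}$$

It is enough to prove this for proximal normals at boundary points near the origin.

At a boundary point with $x_1=0$, the inclusion $O\subset\{|y|\le2x_1^2\}$ shows that the tangent cone to $S$ is all of $\mathbb R^4$. The only proximal normal there is zero.

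At a boundary point with $x_1>0$, one of the four functions

$$b_\omega=\operatorname{Re}(\omega Z)-\sigma(x_1),\qquad \omega=\pm1\pm i,$$

vanishes, and locally $S\supset\{b_\omega\ge0\}$. At that point $|Z|\le\sigma$ and

$$\partial_{x_2}Z=-\tfrac14-i(\partial_2\varphi)Z.$$

Hence $|\partial_{x_2}b_\omega|\ge\frac14-\frac{\sqrt2}{16}\ge\frac18$. Using $|\partial_1g|\le\frac14$, we also find $|\nabla b_\omega|\le3$. Every proximal normal to $S$ at this point is a multiple of $\nabla b_\omega$, which proves (6.6).

*Step 4: conclusion.* Define

$$l(x(a),x(b))=-x_1(a)+\Psi_S\big(x(a),\,x(b)-x(a)\big).$$

An arc of finite cost in the tube satisfies (6.5). If $x_1(a)>0$, its endpoint data would have $Z=0$ and so lie in $O$. Hence $x_1(a)\le0$ and $\Lambda[x]\ge0$. The zero arc is a minimizer.

Near $(0,0)$, $L(t,x,v)=\Psi_{\{0\}}(v)$, so $p$ is constant in either set of conditions. Let $\lambda=1$ in the normal case and $\lambda=0$ in the degenerate case. Transversality then requires

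$$(\lambda,0,-p)\in N_S(0).$$

By (6.6), this forces $\lambda=0$ and $p=0$. The zero arc is not an extremal, and Theorem 2.3 is proved. □

## 7. Application: Bounded Differential Inclusions.

Consider the problem

$$(\mathcal P_1)\qquad\text{minimize } l_1(x(a),x(b))\quad\text{subject to}\quad (x(a),x(b))\in S,\quad \dot x(t)\in F(t,x(t))\ \text{a.e.}$$

Let $l_1$ be locally Lipschitz, and let $S$ be a closed convex set or a closed $C^1$ submanifold. Let $F$ be measurable in $t$ and continuous in $x$, with nonempty closed convex values contained in a fixed ball.

**COROLLARY 7.1.** *Let $\bar x$ be a minimizer for $(\mathcal P_1)$. Suppose that $F(t,\cdot)$ is Lipschitz of rank $\kappa(t)$ on $\bar x(t)+\eta(t)\mathbb B$, where $\eta>0$ and both $\kappa$ and $1/\eta$ are integrable. Then there are $\lambda\in\{0,1\}$ and an arc $p$, not both zero, such that*

$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in N_{\operatorname{gph}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},$$

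$$(p(a),-p(b))\in\partial(\lambda l_1+\Psi_S)(\bar x(a),\bar x(b)).$$

*Proof.* Take $l=l_1+\Psi_S$ and $L=\Psi_{\operatorname{gph}F}$. Then (H1)–(H4) and (A) hold, and $\rho(\cdot,r)\le\kappa r+C\mathbf 1_{\{\eta<r\}}$ for some constant $C$. Thus $\rho(\cdot,r)/r\le\kappa+C/\eta$, which gives (U). Apply Theorem 2.1. □

The tube may therefore close like $|t-t_0|^\beta$ for any $\beta<1$. It may not close linearly.

**EXAMPLE 7.2.** On $[0,1]$, with $n=1$ and $\varepsilon=1$, define for $t>0$

$$f(t,x)=\min\{1,\ (|x|-t)^++(|x|-2t)^+/t\}.$$

This vanishes for $|x|\le t$ and equals $1$ for $|x|\ge3t$. Every arc in the tube with $\dot x\ge f(t,x)$ satisfies

$$x(1)-x(0)\ge|x(0)|/6.\tag{7.1}$$

Indeed, $x$ is nondecreasing. Either it increases by at least $|x(0)|/2$, or $|x(t)|\ge|x(0)|/2$ throughout. In the second case $\dot x\ge1$ for $t\le|x(0)|/6$.

Consequently the zero arc minimizes $x(1)-\frac87x(0)$ subject to $\dot x=f(t,x)$. An adjoint arc would be constant, with $p(0)=-\frac87\lambda$ and $p(1)=-\lambda$. This forces $\lambda=0$ and $p=0$, so Corollary 7.1 fails for $\eta(t)=t$.

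The same function explains our formulation of (S). In the April 1995 preprint of [13], hypothesis (H5) bounds the subgradients of $L$ only where the *graph* point $(v,L(t,x,v))$ lies within $\delta(t)$ of $\bar z(t)$. The proof there uses the bound at every *epigraph* point in that ball. The two requirements differ where $L$ falls steeply.

**EXAMPLE 7.3.** With $f$ as above, let

$$L(t,x,v)=\max\{-v/t,-1\}+\Psi_{[0,\infty)}(v-f(t,x)),$$

and let $l$ be the indicator of the line $x(1)=\frac87x(0)$. Hypotheses (H1)–(H4) hold. By (7.1), the zero arc is the only arc of finite cost in the tube.

If $|(v,L(t,x,v))|<1$, then $f(t,x)\le v<t$, so $|x|<2t$. There $f(t,\cdot)$ is locally Lipschitz of rank $1$, and every $(w,p)\in\partial L$ satisfies $|w|\le|p|$. Thus the graph version of the hypothesis holds with $\kappa=\delta=1$.

In either set of conditions $p$ is constant, and transversality gives $p(0)=\frac87p(1)$. Hence $p=0$. But the normal conditions require $p(t)\le-1/t$. The minimizer is therefore not an extremal.

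So (H5) in [13] must be read on the epigraph, as in (S). With that reading its conclusion holds, by the sufficiency argument of Section 6.

## REFERENCES

[1] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[2] P. Bettiol, A. Boccia, and R. B. Vinter, *Stratified necessary conditions for differential inclusions with state constraints*, SIAM J. Control Optim., 51 (2013), pp. 3903–3917.

[3] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., 45 (2007), pp. 2054–2064.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[7] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control, 12 (1974), pp. 229–236.

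[8] A. D. Ioffe, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[9] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl., 182 (2019), pp. 285–309.

[10] A. D. Ioffe, *The generalized problem of Bolza*, J. Convex Anal., 33 (2026), pp. 183–196.

[11] N. H. Kuiper, *On $C^1$-isometric imbeddings I*, Indag. Math., 17 (1955), pp. 545–556.

[12] P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim., 32 (1994), pp. 442–470.

[13] P. D. Loewen and R. T. Rockafellar, *New necessary conditions for the generalized problem of Bolza*, SIAM J. Control Optim., 34 (1996), pp. 1496–1511. Statements and numbering are cited from the preprint of April 1995.

[14] B. S. Mordukhovich, *Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions*, Trans. Amer. Math. Soc., 340 (1993), pp. 1–35.

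[15] R. T. Rockafellar, *Equivalent subgradient versions of Hamiltonian and Euler-Lagrange equations in variational analysis*, SIAM J. Control Optim., 34 (1996), pp. 1300–1314.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] H. J. Sussmann, *A strong version of the Łojasiewicz maximum principle*, in Optimal Control of Differential Equations, N. H. Pavel, ed., Dekker, New York, 1994.

[18] R. B. Vinter and H. Zheng, *The extended Euler-Lagrange condition for nonconvex variational problems*, SIAM J. Control Optim., 35 (1997), pp. 56–77.
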